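# Short proofs for the compact formulation and the separation routines of the time-dependent profitable tour problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lera-Romero and Miranda-Bront proposed a compact formulation and several families of cutting planes for the time-dependent profitable tour problem with piecewise linear travel times. Their longest proof shows that the most general family, the time-dependent cut set inequalities, can be separated exactly in $\mathcal O(|V||\hat A|^3)$ operations, where $V$ is the set of vertices and $\hat A$ the set of time-dependent arcs. We prove the same bound, for every nonnegative input vector, by a much shorter argument. A one-line identity writes the violation as a profit minus a shared cost, so that separation becomes a classical selection problem. The only external result used is the cubic bound for computing a minimum cut. We also give a one-paragraph proof that the compact formulation preserves the linear programming bound, and a one-index recursion that separates the time-dependent flow inequalities within the original time bound.

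**Keywords:** Profitable Tour Problem; Time-Dependent Travel Times; Separation; Selection Problem

## 1 Introduction and literature review

The time needed to drive between two customers depends on the hour of departure. Routing models commonly describe this effect with the piecewise linear travel times of Ichoua et al. (2003). In the time-dependent profitable tour problem with resource constraints (TDPTPRC), a single vehicle must also choose which customers to serve, weighing their profits against the duration of the route.

Sun et al. (2018) formulate a problem of this kind with one binary and one continuous variable for each linear piece of each arc. Lera-Romero & Miranda-Bront (2021) start from a strengthened version of that model, called TTBF, and merge the continuous variables of the constant pieces to obtain a smaller model, CTTBF. They show that the two linear programming (LP) relaxations have the same value (their Proposition 1). They then introduce the time-dependent flow inequalities (TDFI) and the more general time-dependent cut set inequalities (TDCSI), and prove that both families can be separated in polynomial time (their Propositions 7 and 8). All numbering and comparisons below refer to the 2019 preprint of their article.

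The closest relatives of the TDCSI are the admissible flow constraints of Abeledo et al. (2013) for tours with position-dependent costs. Hansknecht et al. (2018) adapt a subfamily to time-expanded networks and separate it by minimum cuts, and Soulignac (2026) uses a subfamily for the minimum latency problem. For the TDCSI themselves, the only separation proof we know is the original one. It splits each vertex of a line digraph in two and translates between inequalities and disconnecting sets of the resulting network. One direction follows an arbitrary source-to-sink path to show that it is intercepted. The other identifies the connections of a minimum cut by an analysis of three cases.

The tools we use are classical. Rhys (1970) and Balinski (1970) solve the *selection problem*, in which profitable items require facilities with shared costs, by a minimum cut in a bipartite network; see also Picard (1976). Ordinary generalized subtour constraints are separated in a similar way when written in terms of the edges inside a set (Wolsey, 1998, Chapter 9). Merging identical columns and adding their bounds is a standard presolve operation (Andersen & Andersen, 1995). Dynamic programming over partitions of a line goes back at least to Bellman (1961).

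### 1.1 Our contributions

Our main contribution is a short proof of the separation theorem for the TDCSI, stated here as Proposition 3. The new step is identity (11), which shows that the violation of a TDCSI is the objective of a selection problem. The set defining an inequality is then simply part of the source side of a cut. The path argument, the case analysis and the use of the degree equations all disappear.

We also reprove the other two results mentioned above. For the equality of the LP bounds (Proposition 1) we use the same aggregation as the original proof, but convexity replaces the construction and verification of an inverse transformation. For the TDFI (Proposition 2) the gain is smaller: the proof has comparable length, and the recursion has one index instead of two. No result of the original article is assumed, and we claim no improvement in running time.

Section 2 fixes the setting, Section 3 treats the formulations, and Section 4 treats the inequalities. Section 4.2.2, which contains the main proof, depends only on the definitions.

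## 2 Problem definition

Let $D=(V,A)$ be a digraph without loops. It has a start depot $v_s$ with no entering arcs and an end depot $v_e$ with no leaving arcs. The other vertices are customers, and $p_i$ denotes the profit of vertex $i$. A route is an elementary path from $v_s$ to $v_e$. The TDPTPRC asks for a route that respects the resource constraints and minimizes its duration minus the profit collected.

Each arc $ij$ has a finite set $T^{ij}$ of time periods. Period $m$ is an interval $T^{ij}_m=[w^m_{ij},w^{m+1}_{ij}]$, with $0\le w^m_{ij}\le w^{m+1}_{ij}$, on which the travel time is $\tau_{ij}(t)=\theta^m_{ij}t+\eta^m_{ij}$. As usual, $t+\tau_{ij}(t)$ is nondecreasing. Departures during period $m$ therefore reach $j$ during the interval
$$\vec T^{ij}_m=\big[\,w^m_{ij}+\tau_{ij}(w^m_{ij}),\; w^{m+1}_{ij}+\tau_{ij}(w^{m+1}_{ij})\,\big].$$

### 2.1 Notation

We write $\delta^-(i)$ and $\delta^+(i)$ for the arcs of $A$ entering and leaving $i$. A *time-dependent arc* is a triple $ijm$ with $ij\in A$ and $m\in T^{ij}$. The set of all of them is $\hat A$, and $\hat A_k$ is the set of those entering vertex $k$. Put $B=\hat A\setminus\hat A_{v_e}$. For $x\in\mathbb R^{\hat A}$ and $S\subseteq\hat A$, let $x(S)=\sum_{e\in S}x_e$, where $x_{ijm}$ stands for $x^m_{ij}$. Running times count arithmetic operations and comparisons.

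## 3 ILP formulations

### 3.1 ILP model

The binary variables $y_i$, $x_{ij}$ and $x^m_{ij}$ select vertices, arcs and time-dependent arcs. The nonnegative variables $t_i$ and $t^m_{ij}$ record the time at vertex $i$ and the departure time along $ijm$. Formulation TTBF is

$$\min\ t_{v_e}-t_{v_s}-\sum_{i\in V}p_iy_i \tag{1}$$

subject to

$$\sum_{m\in T^{ij}}x^m_{ij}=x_{ij}\quad(ij\in A),\qquad y_{v_s}=y_{v_e}=1, \tag{2}$$

$$\sum_{ij\in\delta^-(j)}x_{ij}=y_j\quad(j\ne v_s),\qquad \sum_{ij\in\delta^+(i)}x_{ij}=y_i\quad(i\ne v_e), \tag{3}$$

$$\sum_{ij\in\delta^-(j)}\ \sum_{m\in T^{ij}}\big((1+\theta^m_{ij})\,t^m_{ij}+\eta^m_{ij}x^m_{ij}\big)\le t_j\qquad(j\ne v_s), \tag{4}$$

$$\sum_{ij\in\delta^+(i)}\ \sum_{m\in T^{ij}}t^m_{ij}=t_i\qquad(i\ne v_e), \tag{5}$$

$$w^m_{ij}x^m_{ij}\le t^m_{ij}\le w^{m+1}_{ij}x^m_{ij}\qquad(ijm\in\hat A). \tag{6}$$

Let $\hat T^{ij}=\{m\in T^{ij}:\theta^m_{ij}=0\}$. For each arc $ij$, the variables $t^m_{ij}$ with $m\in\hat T^{ij}$ occur in (4) and (5) only through their sum. Formulation CTTBF replaces that sum by a single variable $\hat t_{ij}\ge 0$, and replaces the bounds (6) of the removed variables by

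$$\sum_{m\in\hat T^{ij}}w^m_{ij}x^m_{ij}\ \le\ \hat t_{ij}\ \le\ \sum_{m\in\hat T^{ij}}w^{m+1}_{ij}x^m_{ij}. \tag{7}$$

### 3.2 Equivalence between TTBF and CTTBF

Denote by $z^*_{TTBF}$ and $z^*_{CTTBF}$ the values of the two LP relaxations, with value $+\infty$ in case of infeasibility.

**Proposition 1.** *The LP relaxations of TTBF and CTTBF have the same projection onto the variables they share. In particular, $z^*_{TTBF}=z^*_{CTTBF}$.*

*Proof.* Fix nonnegative values for the shared variables. For each arc $ij$, the bounds (6) confine the vector $(t^m_{ij})_{m\in\hat T^{ij}}$ to a nonempty box in the nonnegative orthant. A box is convex, so the sum of the coordinates takes exactly the values between those at its lowest and highest corners. This is the interval (7). Different arcs have different variables, and the remaining constraints involve each box only through this sum. Hence the fixed values extend to a solution of one relaxation if and only if they extend to a solution of the other. The objective (1) involves only shared variables. □

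**Remark 1.** The proof is unchanged if both models receive the same additional constraints, provided these do not involve the merged variables. This covers integrality, time windows on the $t_i$, capacity constraints, and the inequalities of Section 4.

## 4 Polyhedral study

### 4.1 Time-dependent inequalities

We recall the definitions of Lera-Romero & Miranda-Bront (2021). The arc $jlm'$ is a *successor* of $ijm$ when $\vec T^{ij}_m$ meets $T^{jl}_{m'}$. For $S\subseteq\hat A$, let $N(S)$ consist of the arcs of $S$ together with all their successors, and let $\hat\delta^+(S)=N(S)\setminus S$. The TDFI are

$$x(F)\le x(\hat\delta^+(F)),\qquad k\in V\setminus\{v_s,v_e\},\quad F\subseteq\hat A_k, \tag{8}$$

and the TDCSI are

$$x(N(S)\cap\hat A_k)\le x(\hat\delta^+(S)),\qquad k\in V,\quad S\subseteq B. \tag{9}$$

### 4.2 Separation routines

Fix a vector $\bar x\in\mathbb R^{\hat A}$ with $\bar x\ge0$, such as the arc values of a solution of either LP relaxation. The *violation* of an inequality is its left side minus its right side at $\bar x$. To separate a family exactly, we find a member of maximum violation.

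#### 4.2.1 Time-dependent Flow inequalities

Fix a customer $k$. Let $I=\hat A_k$, and let $O$ be the set of time-dependent arcs leaving $k$. Associate with each arc of $I$ its arrival interval, and with each arc of $O$ its departure interval. Let $r_1<\dots<r_q$ be the distinct endpoints of these intervals. For $a\le b$, let $I_{ab}\subseteq I$ and $O_{ab}\subseteq O$ consist of the arcs whose intervals lie in $[r_a,r_b]$. The routine computes $g(0)=0$ and

$$g(b)=\max_{1\le a\le b}\Big(g(a-1)+\max\{\bar x(I_{ab}),\,\bar x(O_{ab})\}\Big),\qquad b=1,\dots,q. \tag{10}$$

**Proposition 2.** *For every $\bar x\ge0$, the maximum violation of a TDFI at customer $k$ is $g(q)-\bar x(O)$. A TDFI of maximum violation can be found in $\mathcal O(|V|\hat\Delta^2)$ operations, where $\hat\Delta$ is the largest number of time-dependent arcs incident to a vertex.*

The proof is given in Appendix A and is not used elsewhere.

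#### 4.2.2 Time-dependent Cut Set inequalities

We use one external result: in a directed network with $n$ nodes and nonnegative capacities, a minimum source-sink cut can be computed in $\mathcal O(n^3)$ operations (see, e.g., Goldberg & Tarjan, 1988). The original proof relies on the same bound.

**Proposition 3.** *For every $\bar x\ge0$, a TDCSI of maximum violation can be found in $\mathcal O(|V||\hat A|^3)$ operations.*

*Proof.* Fix $k\in V$, and let $\Delta_k(S)$ be the violation of (9). The left side of (9) equals $\bar x(N(S))-\bar x(N(S)\setminus\hat A_k)$, and the right side equals $\bar x(N(S))-\bar x(S)$. Subtracting,

$$\Delta_k(S)=\bar x(S)-\bar x\big(N(S)\setminus\hat A_k\big). \tag{11}$$

We maximize (11) with the network of Rhys and Balinski. Take a source, a sink, a left node for each $e\in B$, and a right node for each $f\in\hat A\setminus\hat A_k$. Add directed connections

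- from the source to each left node $e$, with capacity $\bar x_e$;
- from left node $e$ to right node $f$ whenever $f=e$ or $f$ is a successor of $e$, with infinite capacity;
- from each right node $f$ to the sink, with capacity $\bar x_f$.

A cut is specified by the set $S$ of left nodes and the set $U$ of right nodes on its source side. Its capacity is finite exactly when $U\supseteq N(S)\setminus\hat A_k$, and it then equals $\bar x(B)-\bar x(S)+\bar x(U)$. Since $\bar x\ge0$, the choice $U=N(S)\setminus\hat A_k$ is cheapest for a given $S$. By (11), its capacity is
$$\bar x(B)-\Delta_k(S).$$
Hence the set $S$ of any minimum cut maximizes $\Delta_k$ over all subsets of $B$.

The network has at most $2|\hat A|+2$ nodes and is built in $\mathcal O(|\hat A|^2)$ operations. Infinity may be replaced by $\bar x(B)+1$, because the cut with $S=U=\varnothing$ has capacity $\bar x(B)$. Computing one minimum cut for each $k$ and keeping the largest violation gives the stated bound. □

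**Remark 2.** Identity (11) also explains why (9) holds for a route without waiting, that is, a route $e_1,\dots,e_\ell$ in which each time-dependent arc is a successor of the previous one. If the route does not enter $k$, the left side of (9) is zero. Otherwise, let $e_h$ be its unique arc entering $k$. Send each $e_i\in S$ to $e_i$ if $i<h$, and to $e_{i+1}$ if $i\ge h$; this is possible because $e_\ell\notin B$. The map is injective and takes its values among the arcs of the route in $N(S)\setminus\hat A_k$. Thus (11) is nonpositive at the incidence vector of the route.

## 5 Conclusions

Once the total weight of $N(S)$ is cancelled from both sides, a TDCSI compares the weight of a set of arcs with the weight of its closed neighborhood outside $\hat A_k$. In this form its separation is a selection problem, and correctness follows by reading off the capacity of a cut. The argument uses neither the constraints of the formulation nor the fact that successors are defined by intervals, so it applies to any explicitly given successor relation. The equality of the two LP bounds reduces to the fact that the sum of the coordinates maps a box onto an interval. We have not implemented the routines, and their performance within a branch and cut algorithm remains to be evaluated.

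## A Proof of Proposition 2

Give a block of consecutive points $r_a,\dots,r_b$ the weight $\max\{\bar x(I_{ab}),\bar x(O_{ab})\}$. By (10), $g(q)$ is the largest total weight of a partition of $r_1,\dots,r_q$ into blocks. For $F\subseteq I$, let $G_F=O\setminus\hat\delta^+(F)$ be the set of arcs of $O$ whose intervals meet no interval of $F$. The violation of (8) is $\bar x(F)+\bar x(G_F)-\bar x(O)$, so we must show that
$$\max_{F\subseteq I}\big(\bar x(F)+\bar x(G_F)\big)=g(q).$$

Given an optimal partition, choose in each block the heavier of $I_{ab}$ and $O_{ab}$, breaking ties arbitrarily. Let $F$ be the union of the chosen sets $I_{ab}$. Different blocks span disjoint intervals, so the chosen sets are disjoint and every chosen $O_{ab}$ lies in $G_F$. Therefore $\bar x(F)+\bar x(G_F)\ge g(q)$.

Conversely, given $F$, color a point $r_a$ black if it lies in an interval of $F$, and white otherwise. Take as blocks the maximal runs of one color. An interval of $F$ contains only black points, and an interval of $G_F$ contains only white points. Each of these intervals thus lies within the span of a single block of its own color. The arcs of $F\cup G_F$ within a block weigh at most $\bar x(I_{ab})$ if the block is black, and at most $\bar x(O_{ab})$ if it is white. Summing over the blocks gives $\bar x(F)+\bar x(G_F)\le g(q)$.

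Finally, $q\le2\hat\Delta$. After sorting, one scan of the arcs by right endpoint yields $\bar x(I_{ab})$ and $\bar x(O_{ab})$ for a fixed $a$ and all $b$, in $\mathcal O(\hat\Delta)$ operations. Evaluating (10) and recovering $F$ from an optimal partition therefore takes $\mathcal O(\hat\Delta^2)$ operations per customer. □
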